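\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\idx}{idx}
\DeclareMathOperator{\cl}{cl}

\title{Sharp nerve theorems for fixed points of\\ combinatorial threshold-linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fixed points of a large recurrent network are hard to locate. For combinatorial threshold-linear networks (CTLNs), Egas Santander et al.\ constrained them by covering the network with directional graphs and passing to the nerve of the cover. Their theorems treat nerves that are cycles or have an acyclic upstream part, and they forbid feedback wherever the nerve branches. Here we remove both restrictions. For an arbitrary nerve, with feedback permitted along any prescribed set of edges, we determine exactly which sets of vertices can be the image of a fixed point support, which can be the image of a minimal support, and which must contain the image of a support. Each answer is a simple combinatorial condition. The constraints hold under a weaker notion of directionality than the original one. Their sharpness is shown by graphs that are covered by directional graphs in the original sense and that work for all legal parameters. For nondegenerate networks we also obtain an index formula in terms of a M\"obius function of the nerve. As an application, we give a criterion, checkable on the nerve alone, for the fixed points of every network with that nerve to project to fixed points of the nerve.
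\end{abstract}

\section{Introduction}

A simple directed graph $G$ on $n$ vertices defines a combinatorial threshold-linear network (CTLN), with firing rates governed by
\begin{equation}\label{eq:ctln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,
\qquad
W_{ij}=\begin{cases}0& i=j,\\ -1+\varepsilon& j\to i,\\ -1-\delta& \text{otherwise.}\end{cases}
\end{equation}
Here $[y]_+=\max\{y,0\}$. The parameters are always assumed to be \emph{legal}, meaning $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$ \cite{MDIC}. We write $\FP(G)$ for the collection of supports of the fixed points. This collection can often be computed by graph rules \cite{CGM,CM}, and certain of its minimal members have been found to be good predictors of attractors \cite{PMMC}.

Egas Santander, Ebli, Patania, Sanderson, Burtscher, Morrison and Curto \cite{ES} introduced a way to study $\FP(G)$ at a coarser scale. One partitions the neurons into components $\nu_s$ so that any two adjacent components span a \emph{directional graph}, whose fixed points are forced into one of the two by graphical domination. Recording these directions produces a smaller graph $\N$, the \emph{nerve}, together with a quotient map $\pi\colon V_G\to V_\N$. They also impose a \emph{splitting condition}: if $s$ has two or more out-neighbors in $\N$, then none of the corresponding components may send an edge back to $\nu_s$. Their main theorem says that the fixed points of $G$ avoid any acyclic part of $\N$ that contains no sink and receives no edge from the rest. When $\N$ is acyclic or is a cycle they obtain the implication
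\begin{equation}\label{eq:ideal}
\sigma\in\FP(G)\ \Longrightarrow\ \pi(\sigma)\in\FP(\N),
\end{equation}
the case of a cycle being due to Parmelee, Londono Alvarez, Curto and Morrison \cite{PACM}. They show by examples that \eqref{eq:ideal} fails for general nerves and that their theorems fail without the splitting condition.

Curto \cite{C25} has since proved that deleting a graphically dominated vertex does not change $\FP(G)$. It follows that discarding the acyclic part in the theorem of \cite{ES} does not create new fixed points either. There are also exact gluing rules for networks whose components are coupled in a uniform way \cite{CGM,PACM,CM}. These results leave open what a general nerve says about the fixed points, and what remains true when the splitting condition is dropped.

In this paper we answer both questions with theorems that are sharp for every nerve. We \emph{mark} the edges of $\N$ along which feedback is permitted, and we place no restriction on the marking. Say that a set $S\subseteq V_\N$ \emph{feeds} a vertex $s$ if it contains an in-neighbor of $s$, or the heads of two marked edges leaving $s$. As $G$ ranges over the graphs with a given marked nerve, we prove the following (Theorems~\ref{thm:supports} and~\ref{thm:closed}).
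\begin{enumerate}
\item A nonempty set $S$ is the image of a fixed point support of some $G$ if and only if $S$ feeds each of its vertices that is not a sink of $\N$.
\item Such a set is the image of a minimal support of some $G$ if and only if it is strongly connected when marked edges may be traversed in both directions.
\item A set $U$ contains the image of a fixed point support of every $G$ if and only if it contains a nonempty set that feeds no vertex outside itself.
\end{enumerate}
The constraints hold for a class of covering graphs that is larger than the class of directional graphs and includes graphs with no dominated vertex. For nondegenerate networks, the marked nerve also determines certain signed counts of fixed points.

The necessity in (1) adapts the argument by which \cite{ES} extends domination from a covering graph to the whole network. Most of our work goes into the constructions that prove sharpness. For (3), in particular, we have to control \emph{all} the fixed points of a graph with a prescribed nerve. Our results concern fixed points; we prove nothing about transient dynamics.

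Section~\ref{sec:prelim} fixes terminology and puts the fixed point equations in a convenient form. Section~\ref{sec:dir} introduces $q$-directional graphs. In Section~\ref{sec:nerve} we define marked covers, and then state and prove the nerve theorems. Section~\ref{sec:app} gives applications, including a criterion for \eqref{eq:ideal}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory terminology}

Graphs are finite, nonempty and directed, with no loops or repeated edges. A graph is \emph{oriented} if it has no pair of opposite edges, and a \emph{DAG} if it has no directed cycle. The subgraph of $G$ induced on $\sigma$ is $G|_\sigma$. If $i\to j$, then $i$ is an \emph{in-neighbor} of $j$ and $j$ is an \emph{out-neighbor} of $i$. A \emph{sink} is a vertex with no out-neighbor. A single vertex counts as strongly connected, and a strong component is \emph{terminal} if no edge leaves it.

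For $j\in\sigma\subseteq V_G$ and $k\in V_G$, we say that $k$ \emph{graphically dominates} $j$ with respect to $\sigma$, written $k>_\sigma j$, if the following hold \cite{CGM}: $j\to k$; every $i\in\sigma\setminus\{j,k\}$ with $i\to j$ satisfies $i\to k$; and $k\not\to j$ if $k\in\sigma$.

\subsection{Background on fixed points of CTLNs}

Put $q=\delta/(\varepsilon+\delta)\in(0,1)$. For a vector $z\ge0$ indexed by $V_G$, define the \emph{load} of a vertex $i$ by
\[
L_i(z)=qz_i+\sum_{j\to i}z_j .
\]
A vertex is \emph{active} if it lies in $\supp z$. We call $z\neq0$ \emph{balanced} if $L_i(z)\le1$ for all $i$, with equality at every active vertex. The next lemma recasts the usual fixed point conditions. Comparing loads is closely related to general domination in \cite{CGM}.

We use Nash's theorem on symmetric games \cite{Nash} in the following form: for every real square matrix $P$ there is a probability vector $p$ such that $(Pp)_i=\max_k(Pp)_k$ whenever $p_i>0$.

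\begin{lemma}[balanced vectors]\label{lem:bal}
$\FP(G)$ is the set of supports of balanced vectors, and it is nonempty.
\end{lemma}

\begin{proof}
For $x\ge0$ let $u=(1+\delta)\sum_ix_i-\theta$. From \eqref{eq:ctln},
\[
\sum_jW_{ij}x_j+\theta-x_i=(\varepsilon+\delta)L_i(x)-u .
\]
So $x$ is a fixed point exactly when $(\varepsilon+\delta)L_i(x)\le u$ for all $i$, with equality on $\supp x$. In that case $x\ne0$ because $\theta>0$. Hence $u>0$, and $(\varepsilon+\delta)x/u$ is balanced. Conversely, a balanced vector $z$ has $\sum_iz_i\ge1$. The number $c=\theta/\big((1+\delta)\sum_iz_i-\varepsilon-\delta\big)$ is therefore positive, and $cz$ is a fixed point.

For existence, apply Nash's theorem to the matrix of $L$. The largest load of $p$ is positive, so a multiple of $p$ is balanced.
\end{proof}

We identify a vector on an induced subgraph with its extension by zero. A support $\sigma\in\FP(G)$ is \emph{minimal} if no proper subset of it lies in $\FP(G)$. It is \emph{core} if $\FP(G|_\sigma)=\{\sigma\}$ \cite{PMMC}. A balanced vector of $G$ supported in $\sigma$ is also balanced for $G|_\sigma$, so core supports are minimal.

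\begin{lemma}[cycles, cf.\ \cite{CGM,ES}]\label{lem:cycle}
The only balanced vector of a directed cycle is the constant vector $1/(1+q)$.
\end{lemma}

\begin{proof}
An active vertex with an inactive predecessor has value $1/q$, which gives its successor a load greater than $1$. So every vertex is active. The numbers $d_i=z_i-1/(1+q)$ then satisfy $d_{i-1}=-qd_i$ around the cycle, and hence vanish.
\end{proof}

A CTLN is \emph{nondegenerate} if, for every nonempty $\sigma$, the principal submatrix $I-W_\sigma$ is invertible and $(I-W_\sigma)^{-1}\mathbf 1$ has no zero entry. This property passes to induced subgraphs. The \emph{index} of a support is $\idx(\sigma)=\operatorname{sgn}\det(I-W_\sigma)$. We assume nondegeneracy only in statements about the index.

\begin{theorem}[parity {\cite[Section 2.2]{CGM}}]\label{thm:parity}
A nondegenerate CTLN satisfies $\sum_{\sigma\in\FP(G)}\idx(\sigma)=1$.
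\end{theorem}

\section{$q$-directional graphs}\label{sec:dir}

Let $V_G=\omega\sqcup\tau$, with both parts nonempty. In \cite{PACM,ES}, $G$ is called \emph{directional} with direction $\omega\to\tau$ if every $\sigma$ that meets $\omega$ has $k>_\sigma j$ for some $j\in\sigma\cap\omega$ and $k\in V_G$. Our arguments need only the inequality between loads that domination provides.

\begin{definition}[$q$-directional graph]
$G$ is \emph{$q$-directional} with direction $\omega\to\tau$ if, for every $z\ge0$ whose support meets $\omega$, there are $j\in\omega\cap\supp z$ and $k\in V_G$ with $L_k(z)>L_j(z)$.
\end{definition}

\begin{lemma}\label{lem:qdir}
\begin{enumerate}
\item[(a)] A directional graph is $q$-directional, with the same direction, for every $q\in(0,1)$.
\item[(b)] Suppose there is no edge from $\tau$ to $\omega$. Then $G$ is $q$-directional with direction $\omega\to\tau$ if and only if every member of $\FP(G)$ is contained in $\tau$.
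\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $k>_{\supp z}j$, then $L_k(z)-L_j(z)\ge(1-q)z_j+qz_k>0$.

(b) Active vertices of a balanced vector have the largest load, so in a $q$-directional graph none of them lies in $\omega$. Conversely, suppose that $z$ violates the definition, and scale it so that its largest load is $1$. Then every active vertex of $\omega$ has load $1$. Setting $z$ to zero on $\tau$ preserves the loads in $\omega$ and raises no load in $\tau$. This gives a balanced vector supported in $\omega$.
\end{proof}

\begin{example}\label{ex:nodom}
Take the cycle $1\to2\to3\to4\to1$ and add a sink $5$ with edges $1\to5$ and $3\to5$. Let $\omega=\{1,2,3,4\}$. By Lemma~\ref{lem:cycle}, a balanced vector that is nonzero on $\omega$ equals $1/(1+q)$ there. This would give vertex $5$ a load of at least $2/(1+q)>1$. So the graph is $q$-directional with direction $\omega\to\{5\}$ for every $q$. However, no vertex is graphically dominated with respect to $V_G$. The graph is therefore not directional, and the reduction of \cite{C25} leaves it unchanged.
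\end{example}

The next lemma shows that activity in $\tau$ cannot overload $\omega$, however many edges go backwards.

\begin{lemma}[survival]\label{lem:survival}
If $G$ is $q$-directional with direction $\omega\to\tau$ and $z\ge0$ is supported in $\tau$, then $\max_{j\in\omega}L_j(z)\le\max_{k\in\tau}L_k(z)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. On probability vectors $p$ indexed by $\omega$, the map $p\mapsto(L_j(z+\eta p))_{j\in\omega}$ is affine, and so is given by a square matrix. Nash's theorem provides a $p$ such that every vertex of $\supp p$ attains $\max_{j\in\omega}L_j(z+\eta p)$. By $q$-directionality some vertex has a larger load, and it must lie in $\tau$. The loads of $z$ and $z+\eta p$ differ by at most $\eta$, so the claim follows as $\eta\to0$.
\end{proof}

\section{Marked covers and nerve theorems}\label{sec:nerve}

\subsection{Marked covers and nerves}

A \emph{marked graph} is a pair $(\N,B)$, where $\N$ is an oriented graph and $B\subseteq E_\N$ is a set of \emph{marked} edges. If $(s,t)\in B$, we call $t$ a \emph{marked out-neighbor} of $s$. We write $\N^B$ for the graph obtained from $\N$ by adding the reverse of each marked edge. The added edges are \emph{backward} and those of $\N$ are \emph{forward}. The words sink, in-neighbor and out-neighbor always refer to $\N$, not to $\N^B$.

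\begin{definition}[marked cover]\label{def:cover}
A \emph{marked cover} of $G$ with nerve $(\N,B)$ is a partition of $V_G$ into nonempty sets $\nu_s$, $s\in V_\N$, such that:
\begin{enumerate}
\item for $s\ne t$, if $G$ has an edge from $\nu_s$ to $\nu_t$, then $s\to t$ in $\N^B$;
\item for each edge $s\to t$ of $\N$, the graph $G_{st}=G|_{\nu_s\cup\nu_t}$ is $q$-directional with direction $\nu_s\to\nu_t$.
\end{enumerate}
The cover is \emph{graphical} if each such $G_{st}$ is directional with direction $\nu_s\to\nu_t$. We write $\pi\colon V_G\to V_\N$ for the quotient map and $\nu_U=\pi^{-1}(U)$.
\end{definition}

A mark permits feedback but does not require it. The directional covers of \cite{ES} are exactly the graphical covers in which $B$ is the set of edges whose tail has out-degree one. The weak covers explored by simulation in \cite[Section 5.2]{ES} are graphical covers with $B=E_\N$.

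\begin{definition}[admissible and closed sets]
A set $S\subseteq V_\N$ \emph{feeds} $s\in V_\N$ if $S$ contains an in-neighbor of $s$ or two distinct marked out-neighbors of $s$. It is \emph{admissible} if it is nonempty and feeds each of its vertices that is not a sink of $\N$. It is \emph{closed} if it feeds no vertex outside $S$. An \emph{atom} is a minimal nonempty closed set.
\end{definition}

The sets $\emptyset$ and $V_\N$ are closed, and so is any intersection of closed sets. Hence the closed sets form a lattice, every $S$ lies in a smallest closed set $\cl(S)$, and distinct atoms are disjoint. Let $\mu$ be the M\"obius function of this lattice.

\subsection{Nerve theorems}

The first theorem determines where fixed points can be.

\begin{theorem}[supports]\label{thm:supports}
Let $(\N,B)$ be any marked graph.
\begin{enumerate}
\item[(a)] Suppose $G$ has a marked cover with nerve $(\N,B)$. For every $\sigma\in\FP(G)$, the set $\pi(\sigma)$ is admissible. If $\sigma$ is minimal, then $\N^B|_{\pi(\sigma)}$ is also strongly connected.
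\item[(b)] There is a graph $G$ with a graphical cover with nerve $(\N,B)$ such that the following hold for all legal parameters. Every admissible set is $\pi(\sigma)$ for some $\sigma\in\FP(G)$. Every admissible set $S$ with $\N^B|_S$ strongly connected is $\pi(\sigma)$ for some core support $\sigma\in\FP(G)$.
\end{enumerate}
\end{theorem}

The second determines where they must be.

\begin{theorem}[closed sets]\label{thm:closed}
Let $(\N,B)$ be any marked graph.
\begin{enumerate}
\item[(a)] Suppose $G$ has a marked cover with nerve $(\N,B)$, and let $U\neq\emptyset$ be closed. Then
\[
\{\sigma\in\FP(G):\pi(\sigma)\subseteq U\}=\FP(G|_{\nu_U})\ne\emptyset .
\]
If the CTLN is nondegenerate, then also
\[
\sum_{\sigma\in\FP(G):\ \cl(\pi(\sigma))=U}\idx(\sigma)=-\mu(\emptyset,U).
\]
\item[(b)] There is a graph $G$ with a graphical cover with nerve $(\N,B)$ such that, for all legal parameters, $\sigma\mapsto\pi(\sigma)$ is a bijection from $\FP(G)$ onto the set of nonempty unions of atoms.
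\end{enumerate}
Consequently, a set $U\subseteq V_\N$ contains the image of a fixed point support of every graph with nerve $(\N,B)$ if and only if $U$ contains an atom.
\end{theorem}

Together these give an exact reduction. A \emph{peeling} is a sequence $s_1,\dots,s_r$ of distinct non-sinks of $\N$ such that $V_\N\setminus\{s_1,\dots,s_i\}$ does not feed $s_i$, for each $i$. Its \emph{remainder} is $V_\N\setminus\{s_1,\dots,s_r\}$.

\begin{corollary}[peeling the nerve]\label{cor:peel}
Suppose $G$ has a marked cover with nerve $(\N,B)$, and let $T$ be the remainder of a peeling. Then
\[
\FP(G)=\FP(G|_{\nu_T}).
\]
If the cover is graphical and $T\ne V_\N$, then $G$ is directional with direction $V_G\setminus\nu_T\to\nu_T$. If the peeling cannot be extended, then $T$ is the largest admissible set, and no proper subset of $T$ confines the fixed points of all graphs with this nerve.
\end{corollary}

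A DAG decomposition $(\mathcal W,\mathcal T)$ of $\N$, in the sense of \cite{ES}, is a partition of $V_\N$ in which $\mathcal W$ is acyclic, contains no sink of $\N$, and receives no edge from $\mathcal T$. For the covers of \cite{ES}, a topological ordering of $\mathcal W$ is a peeling. Corollary~\ref{cor:peel} thus contains their DAG decomposition theorem. Their instances of \eqref{eq:ideal} are recovered in Section~\ref{sec:app}.

\subsection{Proofs of the constraints}

In this subsection $G$ has a marked cover with nerve $(\N,B)$. The proofs rest on one observation: if a set does not feed $s$, then at most one of its components other than $\nu_s$ sends edges into $\nu_s$. Loads in $\nu_s$ can then be computed inside a single covering graph. The following lemma extends the proper source lemma of \cite{ES} and follows its proof.

\begin{lemma}[unfed vertices]\label{lem:unfed}
Let $z\ge0$ have support $\sigma$, and let $s\in\pi(\sigma)$ be a non-sink that $\pi(\sigma)$ does not feed. Then $L_k(z)>L_j(z)$ for some $j\in\sigma\cap\nu_s$ and $k\in V_G$. If the cover is graphical, $j$ and $k$ can be chosen with $k>_\sigma j$.
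\end{lemma}

\begin{proof}
Let $t$ be the marked out-neighbor of $s$ in $\pi(\sigma)$ if there is one, and any out-neighbor of $s$ otherwise. Every vertex of $\sigma$ that sends an edge into $\nu_s$ lies in $\sigma'=\sigma\cap(\nu_s\cup\nu_t)$. Let $z'$ be the restriction of $z$ to $\sigma'$. Since $G_{st}$ is $q$-directional, there are $j\in\sigma\cap\nu_s$ and $k\in\nu_s\cup\nu_t$ with
\[
L_k(z)\ge L_k(z')>L_j(z')=L_j(z).
\]
In the graphical case choose them with $k>_{\sigma'}j$. No vertex of $\sigma\setminus\sigma'$ sends an edge to $j$, so $k>_\sigma j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supports}(a)]
Let $z$ be balanced with support $\sigma$. Active vertices have the largest load, so Lemma~\ref{lem:unfed} shows that $S=\pi(\sigma)$ is admissible.

Let $S'$ be a strong component of $\N^B|_S$ that receives no edge from the rest of $S$. Setting $z$ to zero outside $\nu_{S'}$ preserves the loads in $\nu_{S'}$ and raises no other load. Hence $\sigma\cap\nu_{S'}\in\FP(G)$. If $\sigma$ is minimal, then $S'=S$.
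\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(a)]
A balanced vector of $G$ supported in $\nu_U$ is balanced for $G|_{\nu_U}$. Conversely, let $z$ be balanced for $G|_{\nu_U}$, and let $j\in\nu_s$ with $s\notin U$. We must show that $L_j(z)\le1$. The set $U$ contains no in-neighbor of $s$ and at most one marked out-neighbor $t$. If it contains none, then $L_j(z)=0$. Otherwise let $z'$ be the restriction of $z$ to $\nu_t$. Lemma~\ref{lem:survival}, applied to $G_{st}$, gives
\[
L_j(z)=L_j(z')\le\max_{k\in\nu_t}L_k(z')\le\max_{k\in\nu_t}L_k(z)\le1 .
\]
This proves the equality, and $\FP(G|_{\nu_U})\ne\emptyset$ by Lemma~\ref{lem:bal}.

Now suppose the CTLN is nondegenerate. Let $f(U)$ be the index sum in the statement, and put $f(\emptyset)=-1$. By the equality just proved and Theorem~\ref{thm:parity}, the sum of $f(U')$ over the closed sets $U'\subseteq U$ is zero for every nonempty closed $U$. These relations are the recursion that defines $-\mu(\emptyset,U)$.
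\end{proof}

\subsection{Proofs of sharpness}

We first show how to turn a weighted graph lying over $\N^B$ into a CTLN with a graphical cover. Each weighted vertex becomes a long cycle, and auxiliary cycles, called guards, are added to supply the domination that directionality requires. We then describe a way of passing activity along any edge of $\N^B$ without activating a guard. Both sharpness statements follow by laying out suitable walks in $\N^B$.

\begin{definition}[diagram]
A \emph{diagram} over $(\N,B)$ consists of a finite set $Y$ of \emph{blocks}, a map $\rho\colon Y\to V_\N$, a \emph{base block} $o_v\in\rho^{-1}(v)$ for each $v\in V_\N$, and integer weights $w(a,b)\ge0$ from $a$ to $b$. We require that $w(a,a)=0$, and that $w(a,b)>0$ only if $\rho(a)=\rho(b)$ or $\rho(a)\to\rho(b)$ in $\N^B$. We say that $a$ lies \emph{over} $\rho(a)$.
\end{definition}

A diagram determines a graph $G(Y)$ in two steps.

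\smallskip\noindent\emph{Step 1: guards.}
For each $a\in Y$ and each out-neighbor $t$ of $s=\rho(a)$, add a new block $a^t$ over $t$, called a \emph{guard} of $a$. Its incoming weights are
\[
w(a,a^t)=2,\qquad w(c,a^t)=w(c,a)\quad\text{for all } c\in Y\setminus\{a\}\text{ over $s$ or $t$}.
\]
We call the latter weights \emph{copied}. The guard sends weight $100$ to $o_v$ for each out-neighbor $v$ of $t$, or to $o_t$ if $t$ is a sink. All other weights involving guards are zero. Guards are not elements of $Y$.

\smallskip\noindent\emph{Step 2: cycles.}
Fix an integer $M\ge3$ that is at least as large as every weight. Replace each block $a$, guards included, by a directed cycle $X_a$ with vertices $a_1\to a_2\to\dots\to a_M\to a_1$. For $a\neq b$, put an edge from each of $a_1,\dots,a_{w(a,b)}$ to every vertex of $X_b$. Let $\nu_v$ be the union of the cycles over $v$.

\smallskip
All vertices of a cycle thus have the same in-neighbors outside it, as in the simply-added splits of \cite{CGM}. For a vector $\zeta\ge0$ indexed by blocks, put
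\[
\Lambda_b=(1+q)\zeta_b+\sum_aw(a,b)\zeta_a .
\]
If $z$ equals $\zeta_a$ on each $X_a$, then $\Lambda_b$ is the load of every vertex of $X_b$.

\begin{lemma}[realizing a diagram]\label{lem:diagram}
The sets $\nu_v$ form a graphical cover of $G(Y)$ with nerve $(\N,B)$. Every balanced vector of $G(Y)$, or of the subgraph induced on a union of cycles $X_a$, is constant on each $X_a$.
\end{lemma}

\begin{proof}
Each weight added in Step 1 stays over one vertex or follows a forward edge, so condition (1) of Definition~\ref{def:cover} holds.

Fix $s\to t$ in $\N$ and a set $\sigma\subseteq\nu_s\cup\nu_t$ that meets $\nu_s$. Choose a block $a$ over $s$ such that $X_a$ meets $\sigma$, taking $a\in Y$ if possible. If $X_a\not\subseteq\sigma$, choose $a_i\in\sigma$ with $a_{i-1}\notin\sigma$, with indices modulo $M$. Then $a_{i+1}>_\sigma a_i$.

Suppose instead that $X_a\subseteq\sigma$. Put $b=a^t$ if $a\in Y$, and $b=o_t$ if $a$ is a guard. In both cases $w(a,b)\ge2$. We claim that
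\begin{equation}\label{eq:nested}
w(c,a)\le w(c,b)\quad\text{for every block $c\ne a$ such that $X_c$ meets $\sigma$.}
\end{equation}
Such a block $c$ lies over $s$ or $t$, and neither of these vertices is an in-neighbor of $s$. If $a\in Y$, then \eqref{eq:nested} is an equality for $c\in Y$. For a guard $c$ we have $w(c,a)=0$, because $s$ is not a sink and so only guards over in-neighbors of $s$ send weight to $a$. If $a$ is a guard, it receives weight only from blocks of $Y$ over $s$ or over an in-neighbor of $s$. By the choice of $a$, none of their cycles meets $\sigma$, so again $w(c,a)=0$. This proves \eqref{eq:nested}.

In particular $w(b,a)=0$ if $X_b$ meets $\sigma$. Since $a_1$ and $a_2$ both send edges to $b_1$, we conclude that $b_1>_\sigma a_2$. Hence $G_{st}$ is directional.

Finally, let $z$ be balanced and nonzero on $X_a$. The vertices of $X_a$ all receive the same load $\lambda$ from outside $X_a$, and $\lambda<1$. The restriction of $z/(1-\lambda)$ to $X_a$ is balanced for the cycle, so it is constant by Lemma~\ref{lem:cycle}.
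\end{proof}

We may therefore work with blocks and with $\zeta$ and $\Lambda$ in place of $z$ and $L$.

\begin{definition}[relay]
A block $a\in Y$ is a \emph{relay} if it is not a base block and its only nonzero incoming weights are the following:
\begin{enumerate}
\item weight $100$ from a block $b\in Y$, its \emph{parent}, where $\rho(b)\to\rho(a)$ in $\N^B$;
\item if that edge is backward, and only then, weight $10$ from a block $c\in Y$, its \emph{helper}, where $\rho(c)\notin\{\rho(a),\rho(b)\}$.
\end{enumerate}
\end{definition}

Along a backward edge, one guard of the relay copies the weight from the parent. That guard does not see the helper, and this is what keeps its load below that of the relay.

\begin{lemma}[relays]\label{lem:relay}
Let $a$ be a relay with parent $b$. Suppose that $\Lambda_a\le1$, and that $\zeta\le1/100$ on $a$ and on its parent, helper and guards.
\begin{enumerate}
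\item[(i)] If $\Lambda_a=1$, then $\zeta_b>1/200$.
\item[(ii)] Suppose that $a$ has no helper, or $\zeta_b=0$, or the helper $c$ has $\zeta_c>1/200$. Then every guard of $a$ has load less than $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $100\zeta_b\ge1-0.02-0.1>1/2$.

(ii) For any guard $a^t$, the terms $(1+q)\zeta_{a^t}+2\zeta_a$ contribute at most $0.04$ to its load. If it does not copy the weight from $b$, or if $\zeta_b=0$, its load is therefore at most $0.04+0.1<1$. Otherwise $\rho(b)=t$, so the edge $\rho(b)\to\rho(a)$ is backward. Then $a$ has a helper $c$, the weight from $c$ is not copied, and $\zeta_c>1/200$. Hence
\[
\Lambda_{a^t}\le100\zeta_b+0.04\le1-10\zeta_c+0.04<1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supports}(b)]
Let $Y$ consist of the base blocks, with no weights to or from other blocks of $Y$, together with the disjoint pieces described below. There are no weights between different pieces. A vector supported on one piece gives load zero to all blocks other than those of the piece and their guards.

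\smallskip\noindent\emph{A piece for each admissible set $S$.}
Take a block $a(s)$ over each $s\in S$, and assign its incoming weights as follows.
\begin{itemize}
\item If $s$ is a sink, add a second block over $s$ and join it to $a(s)$ by weight $4$ in both directions.
\item If $s$ is not a sink and has an in-neighbor $p\in S$, choose one such $p$ and put $w(a(p),a(s))=4$.
\item Otherwise choose two marked out-neighbors $t,t'\in S$ of $s$ and put $w(a(t),a(s))=w(a(t'),a(s))=2$.
\end{itemize}
Every block of the piece receives total weight $4$ from the piece. A guard receives weight $2$ from the block it guards and copies at most one further weight, equal to $2$. So the vector equal to $1/(5+q)$ on the piece has load $1$ there and load at most $4/(5+q)$ on the guards. It is balanced, and its support projects onto $S$.

\smallskip\noindent\emph{A piece for each admissible $S$ with $\N^B|_S$ strongly connected.}
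If $S=\{t\}$, then $t$ is a sink. No edge leaves the cycle $X_{o_t}$, so by Lemma~\ref{lem:cycle} it is a core support, and no piece is needed.

Otherwise choose a closed walk $u_0,u_1,\dots,u_m=u_0$ in $\N^B|_S$ that visits all of $S$. Take a block $b(i)$ over $u_i$ for each $i$ modulo $m$, and make it a relay with parent $b(i-1)$. If the step $u_{i-1}\to u_i$ is backward, then $u_i$ is not a sink, so $S$ feeds it. Thus $S$ contains an in-neighbor of $u_i$, or a marked out-neighbor of $u_i$ other than $u_{i-1}$. In either case this vertex differs from $u_{i-1}$ and $u_i$, and it has an edge to $u_i$ in $\N^B$. We take a block of the piece over it as the helper of $b(i)$.

Let $\sigma$ be the union of the cycles of this piece, and let $\zeta$ be any balanced vector of $G(Y)|_\sigma$; one exists by Lemma~\ref{lem:bal}. Each block sends weight $100$ to the next, so $\zeta\le1/100$. Starting from an active block and applying Lemma~\ref{lem:relay}(i) around the walk gives $\zeta>1/200$ on the whole piece. Hence $\FP(G(Y)|_\sigma)=\{\sigma\}$. By Lemma~\ref{lem:relay}(ii) the guards have load less than $1$, so $\sigma\in\FP(G(Y))$. Thus $\sigma$ is a core support with $\pi(\sigma)=S$.
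\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peel}]
If $S\not\subseteq T$, then $S$ does not feed the first $s_i$ that it contains. So $T$ contains every admissible set, and in particular is nonempty. Also $T$ feeds no $s_i$, so it is closed. Parts (a) of Theorems~\ref{thm:supports} and~\ref{thm:closed} now give $\FP(G)=\FP(G|_{\nu_T})$.

For a graphical cover and $\sigma\not\subseteq\nu_T$, apply Lemma~\ref{lem:unfed} to the first $s_i$ in $\pi(\sigma)$. This proves that $G$ is directional. If the peeling cannot be extended, then $T$ is itself admissible, and the last assertion follows from Theorem~\ref{thm:supports}(b).
\end{proof}

For Theorem~\ref{thm:closed}(b) we have to exclude all unwanted fixed points. We do this with walks on which each helper can be taken from earlier in the same walk. A walk $u_0,\dots,u_m$ in $\N^B$ is \emph{guided} if, for each backward step $u_{i-1}\to u_i$, there is an $h<i-1$ such that $u_h$ is a marked out-neighbor of $u_i$ different from $u_{i-1}$. Each vertex of a guided walk after the first is fed by the earlier ones. A guided walk that starts in a closed set therefore stays in it.

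We choose a \emph{root} $r_D$ in each atom $D$. A singleton is closed exactly when its vertex is a sink, and in that case the sink is the root. Any other atom contains no sink, so it contains an edge $p_D\to r_D$ of $\N$. We fix such an edge.

\begin{lemma}[guided walks]\label{lem:walk}
For every $u\in V_\N$ there are an atom $D$ and a guided walk from $u$ that visits all of $D$ and ends at $r_D$, and whose last step, if it has any steps, is forward.
\end{lemma}

\begin{proof}
Choose a guided walk from $u$ whose set $A$ of visited vertices is as large as possible. Let $\N_A$ consist of $\N$ together with those backward edges $t\to s$ for which $A$ contains a marked out-neighbor of $s$ other than $t$. Every continuation of the walk in $\N_A$ is guided.

Continue the walk into a terminal strong component $C$ of $\N_A$, and then through all of $C$. The maximality of $A$ gives $C\subseteq A$. We claim that $C$ is closed. It contains the out-neighbors of its vertices, since it is terminal. If it contains two marked out-neighbors $t,t'$ of a vertex $s$, then $t'\in A$. So $t\to s$ is an edge of $\N_A$, and $s\in C$.

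Thus $C$ contains an atom $D$, all of which the walk has visited. If $|D|>1$, continue within $C$ to $p_D$ and take the edge $p_D\to r_D$. If $D$ consists of a sink, continue within $C$ to that sink. Every edge of $\N^B$ that enters a sink is forward.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(b)]
For each $u\in V_\N$ fix a walk $u=u_0,\dots,u_{m(u)}$ as in Lemma~\ref{lem:walk}. The walk from a root $r_D$ stays in $D$, so it visits exactly $D$ and returns to $r_D$. We have $m(u)=0$ exactly when $u$ is a sink.

Let $Y$ consist of the base blocks and of a block $(u,i)$ over $u_i$ for each $u$ and each $0<i<m(u)$. We write $(u,0)$ for $o_u$, and $(u,m(u))$ for the base block over the root at which the walk ends. Put weight $100$ from $(u,i-1)$ to $(u,i)$ for $1\le i\le m(u)$. If the $i$th step is backward, choose $h<i-1$ as in the definition of a guided walk and put weight $10$ from $(u,h)$ to $(u,i)$. There are no other weights in $Y$. The blocks $(u,i)$ with $0<i<m(u)$ are relays. Within $Y$, base blocks receive weight only along forward edges, so their guards copy nothing.

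For an atom $D$, let $Z_D$ be the set of blocks on the walk from $r_D$. These sets are disjoint, and $\rho(Z_D)=D$. Let $\zeta$ be a balanced vector of $G(Y)$. We show in three steps that its support is a union of sets $Z_D$. Apart from the base blocks over sinks, which send no weight at all, every block sends weight $100$ to some block. So $\zeta\le1/100$ on all these other blocks, and Lemma~\ref{lem:relay} applies to every relay. Repeated use of part (i) gives
\begin{equation}\label{eq:back}
\zeta_{(u,i)}>0\ \text{ and }\ 0\le h<i<m(u)\quad\Longrightarrow\quad\zeta_{(u,h)}>1/200 .
\end{equation}

\smallskip\noindent\emph{Guards are inactive.}
A guard of a base block has load at most $0.04$. If a relay $(u,i)$ has a helper $(u,h)$ and an active parent $(u,i-1)$, then $\zeta_{(u,h)}>1/200$ by \eqref{eq:back}, since $h<i-1$. So Lemma~\ref{lem:relay}(ii) applies to every relay. All guards thus have load less than $1$ and are inactive.

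\smallskip\noindent\emph{Active blocks lie in the sets $Z_D$.}
Suppose that $v$ is not a sink and $o_v$ is active. Since $(1+q)\zeta_{o_v}<1$, it receives weight from an active block. That block is not a guard, so it is $(u,m(u)-1)$ for some walk ending at $v$. In particular $v$ is a root. Sinks are roots as well, so every active base block lies over a root. By \eqref{eq:back}, an active relay $(u,i)$ makes $o_u$ active, so $u$ is a root.

\smallskip\noindent\emph{Each $Z_D$ is entirely active or entirely inactive.}
We may assume $|D|>1$; write $r=r_D$. If some block of $Z_D$ is active, then $o_r$ is active by \eqref{eq:back}. As above, $(u,m(u)-1)$ is then active for some walk ending at $r$, and $u$ is a root. The walk from a root returns to that root, so $u=r$. Now \eqref{eq:back} shows that all of $Z_D$ is active.

\smallskip
It remains to see that every nonempty union occurs. By Theorem~\ref{thm:closed}(a), for each atom $D$ there is a balanced vector supported over $D$, and its support must be $Z_D$. Every weight leaving $Z_D$ ends in $Z_D$ or at a guard of a block of $Z_D$, hence over $D$. Since atoms are disjoint, a sum of these vectors over any nonempty set of atoms is balanced. Thus $\FP(G(Y))$ corresponds bijectively, under $\pi$, to the nonempty unions of atoms.
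\end{proof}

\section{Some consequences and applications}\label{sec:app}

\subsection{Covers with unbranched feedback}

Call $B$ \emph{unbranched} if at most one marked edge leaves each vertex. This is weaker than the splitting condition, which allows no marked edge at a vertex of out-degree two or more. For an unbranched marking, $S$ feeds $s$ exactly when it contains an in-neighbor of $s$. The closed sets are then the sets that no edge of $\N$ leaves, and the atoms are the terminal strong components of $\N$.

\begin{corollary}[fewest fixed points]
Let $B$ be unbranched, and let $\N$ have $\ell$ terminal strong components. For any legal parameters, the minimum of $|\FP(G)|$ over graphs with a marked cover with nerve $(\N,B)$ is $2^\ell-1$. It is attained by a graphical cover.
\end{corollary}

\begin{proof}
Any nonempty union $U$ of atoms is closed, and $G|_{\nu_U}$ is the disjoint union of the graphs over those atoms. Adding balanced vectors of these graphs and using Theorem~\ref{thm:closed}(a) gives a support in $\FP(G)$ whose image meets exactly the chosen atoms. So $|\FP(G)|\ge2^\ell-1$, and Theorem~\ref{thm:closed}(b) gives equality.
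\end{proof}

Theorem~\ref{thm:supports} also decides when the implication \eqref{eq:ideal} holds, for any marking.

\begin{corollary}[projecting to fixed points of the nerve]\label{cor:ideal}
Fix $(\N,B)$ and legal parameters. The following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{eq:ideal} holds for every marked cover with nerve $(\N,B)$;
\item[(ii)] \eqref{eq:ideal} holds for every graphical cover with nerve $(\N,B)$;
\item[(iii)] every admissible set belongs to $\FP(\N)$.
\end{enumerate}
These conditions hold if $B$ is unbranched and each vertex of $\N$ has at most one in-neighbor that lies on, or is reachable from, a directed cycle.
\end{corollary}

\begin{proof}
The equivalence is immediate from Theorem~\ref{thm:supports}. For the last assertion let $S$ be admissible, and let $S_1$ be the set of vertices of $S$ that have an in-neighbor in $S$. The vertices of $S\setminus S_1$ are sinks, so every edge with its tail in $S$ has its tail in $S_1$. Following in-neighbors backwards shows that each vertex of $S_1$ lies on or is reachable from a cycle. Hence every vertex of $\N$ has at most one in-neighbor in $S$. The vector equal to $1/(1+q)$ on $S_1$ and to $1/q$ on $S\setminus S_1$ is therefore balanced for $\N$.
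\end{proof}

The last assertion includes DAGs and cycles, which are the cases of \eqref{eq:ideal} obtained in \cite{ES,PACM}. It also includes disjoint cycles with outgoing trees attached, fed by an arbitrary acyclic graph.

\subsection{Branching feedback}

Once two marked edges leave a vertex, activity downstream can sustain that vertex.

\begin{example}[grids]
The nerves in \cite[Section 5.2]{ES} are grids with edges pointing right and down, whose bottom row is closed up into a cycle. If feedback occurs only along horizontal edges, the marking is unbranched. Corollary~\ref{cor:peel} then confines the fixed points to the terminal strong components, although the splitting condition fails.

If every edge is marked, the whole grid is admissible and no vertex can be peeled. This is consistent with the additional fixed points reported in \cite{ES}. Those fixed points are still constrained: a non-sink in $\pi(\sigma)$ with no in-neighbor in $\pi(\sigma)$ must have two out-neighbors in $\pi(\sigma)$. By Theorem~\ref{thm:supports}(b), the marked nerve imposes no other condition on $\pi(\sigma)$. For instance, some graphical cover has a core support lying over the top left corner and its two out-neighbors.
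\end{example}

\begin{example}[stars]
Let $\N$ consist of a source with marked edges to $\ell\ge2$ sinks. The closed sets are $\emptyset$, the individual sinks, and $V_\N$, so $\mu(\emptyset,V_\N)=\ell-1$. In every nondegenerate CTLN with this nerve, the fixed points that are not confined to a single sink component have total index $1-\ell$. At least $\ell-1$ of them have index $-1$.
\end{example}

A clique is \emph{target-free} if no outside vertex receives edges from all of its vertices. Every target-free clique supports a stable fixed point \cite{MDIC,CGM}.

\begin{corollary}[target-free cliques]
Suppose $G$ has a marked cover with nerve $(\N,B)$, and no three vertices of $\N$ are pairwise joined by marked edges. Then every target-free clique of $G$ lies in $\nu_t$ for some sink $t$.
\end{corollary}

\begin{proof}
The image of such a clique is admissible, and any two of its vertices are joined by a marked edge. It therefore has at most two vertices. A set $\{s,t\}$ with $s\to t$ does not feed $s$, and an admissible singleton is a sink.
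\end{proof}

This applies to the grids above with every edge marked. The hypothesis on triangles cannot be dropped. Take a clique $\{a_1,a_2,a_3\}$, and for each $i<j$ add a vertex $g_{ij}$ that receives edges from $a_i$ and $a_j$. Add also the edge $g_{12}\to g_{23}$. Put $\nu_1=\{a_1\}$, $\nu_2=\{a_2,g_{12}\}$ and $\nu_3=\{a_3,g_{13},g_{23}\}$. Within $G_{ij}$, the vertex $g_{ij}$ dominates every vertex of $\nu_i$. So this is a graphical cover whose nerve is the acyclic triangle with all edges marked. The clique is target-free, and it supports a stable fixed point at which the source component is active.

\subsection{The role of $q$-directionality}

By Lemma~\ref{lem:qdir}(b), along an unmarked edge $s\to t$ our hypothesis says only that the fixed points of $G_{st}$ lie in $\nu_t$. Along a marked edge that alone would not suffice. Take a cycle $c_1\to c_2\to c_3\to c_1$ with a path $c_1\to b\to j\to k$ attached. Use the components $\{c_1\}$, $\{c_2\}$, $\{c_3\}$, $\nu_s=\{j\}$ and $\nu_t=\{b,k\}$. Let $\N$ consist of the cycle, the edge $c_1\to t$, and the marked edge $s\to t$.

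For every edge of $\N$, the fixed points of the covering graph lie over its head. In particular $G_{st}$ is the path $b\to j\to k$, whose only support is $\{k\}$. Yet the vector equal to $1/(1+q)$ on all vertices except $k$ is balanced. The image of its support contains $s$ and does not feed $s$.

\section{Conclusion}

A single relation on the marked nerve, that of a set feeding a vertex, determines where the fixed points of a covered CTLN can and must lie. The admissible sets are exactly the possible images of supports, and those that are strongly connected in $\N^B$ are exactly the possible images of minimal or core supports (Theorem~\ref{thm:supports}). The atoms are exactly the smallest sets over which a fixed point is guaranteed (Theorem~\ref{thm:closed}). Sharpening any of these statements requires information about the network beyond its marked nerve.

Two questions remain open here. For markings that branch, the least number of fixed points is not determined: every nondegenerate network has at least $\sum_{U\ne\emptyset}|\mu(\emptyset,U)|$, where $U$ runs over closed sets, while our construction has $2^\ell-1$ supports when there are $\ell$ atoms. We also do not address the observation in \cite{ES} that transient activity tends to follow the edges of the nerve. The triangle example shows that, with branching feedback, convergence to the sinks cannot hold without further hypotheses.

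\end{document}
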